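# Early stopping as critical branching of features: exact mean learning dynamics for complex Gaussian regression, with error bounds for real features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random training data slow down the learning of every eigenmode in kernel regression. Kramp, Lindner and Helias describe this effect by a mean-field memory kernel. We ask whether a partially trained model behaves like some other model that is fully trained. For complex Gaussian features we give an exact answer for every spectrum, dimension and sample size $P$. Let each feature of variance $\eta$ die at rate $1/\eta$ and create an independent copy at the same rate. Run this process for a time $1/t$, and then train to convergence. On average, each mode is learned exactly as much as under gradient flow stopped at time $t$. This yields matrix-free formulas for the mean Green's functions and for the Langevin test error averaged over an isotropic teacher. It also solves the mean-field response equations as an average of their static solution.

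For real Gaussian features the identity is not exact, but for the infinite spectrum $k^{-1-\alpha}$ the formulas hold up to $O(1/P)$, uniformly in time. For this spectrum, an isotropic teacher and no weight decay, we determine the optimal stopping time at inverse temperature $\beta$ as $P,P\beta\to\infty$. The predicted value $\beta\alpha/(2+2\alpha)$ is asymptotically correct if and only if $\beta=o(P^\alpha)$.

## 1 Introduction

Linear regression on features with a power-law spectrum is the simplest model that shows neural scaling laws. With unlimited data, its eigenmodes relax exponentially and independently. With a finite data set they interact. Kramp, Lindner and Helias (2026), below KLH, capture this interaction for Langevin training by one memory kernel, through which each mode delays all the others. They characterize the kernel by an implicit equation and drop it when they derive scaling laws and the optimal stopping time.

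At convergence the interaction is simple: $P$ samples determine $P$ directions, and the modes compete for them. We ask whether the interaction at a finite time is the same competition, held among a different set of features. For complex Gaussian features it is, and the new set is produced by a critical branching process that runs in inverse training time. Specifically, we

- prove this identity at every finite size, and reduce the mean dynamics to a ranking of independent scalar scores (Theorem 1),
- deduce a solution of the response equations of KLH in the time domain (Theorem 2),
- bound the error of the exact formulas for real Gaussian features (Theorem 3), and prove for real and complex features that adding a mode slows down all others (Proposition 4),
- and obtain, for an infinite power-law spectrum and an isotropic teacher, the limiting learning curve and the optimal stopping time without weight decay (Theorems 5 and 6).

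## 2 Related works

The average learning dynamics of linear models has been studied since Krogh and Hertz (1992). Later work divides into static and dynamical approaches.

On the static side, Canatar et al. (2021) compute the error of kernel regression at convergence. Simon et al. (2023) interpret it as a competition of the modes for a budget fixed by $P$. Ridge regularization can be imitated by adding weak features (Kobak et al., 2020) or, asymptotically, by ensembling over feature subsets (LeJeune et al., 2020). For complex Gaussian vectors, Gao et al. (1998) found the exact law of the signal-to-interference ratio of a linear receiver. The static part (c) of Theorem 1 follows from their result, and the ranking in it is the Pareto sampling of Rosén (1997).

On the dynamical side, mean-field theories are developed by Bordelon et al. (2024) and Atanasov et al. (2025). Cheng (2026) proves deterministic equivalents for gradient flow that cover power-law spectra, with errors at rates $P^{-1}$ and $P^{-1/2}$. Yang et al. (2026) study stopping laws for gradient flow in the continuum power-law limit, the limit in which our Section 5 also works. These descriptions are asymptotic or carry an error term, whereas Theorem 1 has none. Early stopping has also been compared with ridge regression up to constant factors (Ali et al., 2019) and written as ridge regression with a data-dependent penalty (Sonthalia et al., 2024). Our modification of the model depends on neither the data nor $P$.

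Complex Wishart matrices are classically solvable. Their moments (Hanlon et al., 1992), the Laplace transform of their isotropic density (Haagerup and Thorbjørnsen, 2003) and their correlation kernel (Baik et al., 2005) are known. The trace formula (12) below could also be extracted from that kernel. Karlin and McGregor (1958) connected Laguerre polynomials with linear birth–death processes. To our knowledge, the branching representation and the resulting identity between stopped and converged learning are new.

## 3 Setup

Let $X$ be the $P\times N$ matrix of training features. Its entries are independent centered Gaussians with $\mathbb E|X_{\mu k}|^2=\eta_k$, where $\eta_1\ge\dots\ge\eta_N>0$. They are either real, as in KLH, or circular complex. Put $\Lambda=\mathrm{diag}(\eta_k)$ and $Q=X^*X$. The discrepancy $v=\bar w-w$ between teacher and student obeys

$$\partial_tv=-\Big(Q+\frac1{g\beta}\Big)v+\frac{\bar w}{g\beta}+\zeta,\qquad v(0)=\bar w. \tag{1}$$

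Here $1/(g\beta)$ is the weight decay and $\zeta$ is white noise of strength $2/\beta$. We study the mean Green's functions and their weighted sum,

$$G_i(t)=\mathbb E\,[e^{-tQ}]_{ii},\qquad B(t)=\sum_i\eta_iG_i(t). \tag{2}$$

Up to sign, these are the finite-size versions of the response functions $G_i$ and $\bar R$ of KLH at zero weight decay.

Let $T,T'$ be independent exponential times of mean $g\beta$, infinite if there is no weight decay. The noise-free part of the solution of (1) is $\mathbb E_T[e^{-(t\wedge T)Q}]\bar w$. By sign symmetry $\mathbb Ee^{-tQ}$ is diagonal, so $\mathbb Ev_i(t)=\bar w_i\,\mathbb E\,G_i(t\wedge T)$ for every teacher.

For the test error $\mathcal L=\frac12\sum_i\eta_i\mathbb E|v_i|^2$ we average over an independent isotropic teacher, $\mathbb E\,\bar w\bar w^*=I$, as KLH do for their scaling laws. This gives

$$\mathcal L(t)=\frac12\,\mathbb E\,B(t\wedge T+t\wedge T')+\frac1\beta\int_0^te^{-2s/(g\beta)}B(2s)\,ds. \tag{3}$$

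Thus $B$ determines the test error at every temperature and weight decay.

For a summable spectrum we also allow $N=\infty$. Then $G_i(t)$ and $B(t)$ are the limits of their truncations for all $t\in[0,\infty]$, because $X$ is Hilbert–Schmidt and $XX^*$ is invertible almost surely.

## 4 Theory

### 4.1 Background

A *population* $n\in\mathbb N_0^N$ defines a regression problem with $n_k$ independent features of variance $\eta_k$. We say that these have type $k$, and write $|n|=\sum_kn_k$. Gradient flow on $P$ samples converges to the projection of the teacher onto the row space of the feature matrix. Let $\ell_i(n)$ be the expected trace of this projection over the coordinates of type $i$. It measures how much of type $i$ is learned at convergence.

Let $Z(\tau)$ be the population in which each individual of type $k$ independently gives birth at rate $1/\eta_k$ and dies at rate $1/\eta_k$. Unless stated otherwise, it starts with one individual of each type. Then $\mathbb EZ_k=1$, and the classical generating function is

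$$f_k(x):=\mathbb E\,x^{Z_k(\tau)}=1-\frac1{\tau/\eta_k+1/(1-x)}. \tag{4}$$

### 4.2 Exact solution for the Green's functions

**Theorem 1.** *Let the features be complex Gaussian. For all finite $N,P\ge1$, all spectra and all $t>0$, the following hold.*

*(a) Stopping at time $t$ is equivalent to converging after branching for a time $1/t$:*

$$1-G_i(t)=\mathbb E\,\ell_i\big(Z(1/t)\big). \tag{5}$$

*(b) The rate of learning is*

$$-G_i'(t)=\frac1{\eta_it^2}\,\mathbb E\big[Z_i(1/t)\,\mathbf 1\{|Z(1/t)|=P\}\big]. \tag{6}$$

*(c) Give each individual of type $k$ in a population $n$ an independent score that exceeds $\sigma\ge0$ with probability $\eta_k/(\eta_k+\sigma)$. Call the $\min(P,|n|)$ individuals with the highest scores winners. Then $\ell_i(n)$ is the expected number of winners of type $i$.*

The proof is in Appendices A and B. It rests on one identity: for $\mathbb E\,\mathrm{tr}\,e^{-tXX^*}$, the derivative in $1/t$ is a sum of second differences in the numbers of features.

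The families evolve independently and interact only by competing for $P$ places. Family $k$ survives with probability $t\eta_k/(1+t\eta_k)$, and then has mean size $1+1/(t\eta_k)$. At very early times, a surviving family is typically alone and takes all $P$ places. This gives the initial learning rate $P\eta_k$. Later, several families survive and must share the places, which is the slowdown that KLH describe.

Since $\mathbb EZ_i=1$, equation (5) also says that $B(t)$ is the mean of the converged error $\sum_i\eta_i(n_i-\ell_i(n))$ at $n=Z(1/t)$. Summing (6) with weights $\eta_i$ gives

$$B(t)=B(\infty)+P\int_0^{1/t}\Pr\big(|Z(\tau)|=P\big)\,d\tau. \tag{7}$$

The error still to be removed is therefore $P$ times the expected time that the population has spent at the interpolation threshold. The integrand is the coefficient of $x^P$ in $\prod_kf_k(x)$. Together with $B(0)=\mathrm{tr}\,\Lambda$, equations (3) and (7) give the test error without any matrix or self-consistency equation.

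### 4.3 Solution of the mean-field equations

In our sign convention, with Laplace variable $\lambda>0$, the response equations of KLH read

$$\hat G^{\rm MF}_i=\frac1{\lambda+P\eta_i\hat K},\qquad \hat K=\frac1{1+\sum_k\eta_k\hat G^{\rm MF}_k},\qquad \hat K>0. \tag{8}$$

Weight decay only multiplies $G_i^{\rm MF}(t)$ by $e^{-t/(g\beta)}$.

**Theorem 2.** *Let $N$ be finite and $t>0$. Let $Y_1,\dots,Y_N$ be independent, with $Y_k$ a sum of $\mathrm{Poisson}(t\eta_k)$ many independent exponential variables of mean $1/(t\eta_k)$. Then*

$$G_i^{\rm MF}(t)=\mathbb E\Big[\frac{Y_i\,\kappa_Y}{\kappa_Y+P\eta_i}\Big],\qquad\text{where}\qquad\sum_k\frac{Y_k\,\eta_k}{\kappa_Y+P\eta_k}=1. \tag{9}$$

*Here $\kappa_Y$ is the positive root if $\sum_kY_k>P$, and $\kappa_Y=0$ otherwise.*

For $Y_k\equiv1$ this is the static ridgeless solution of Canatar et al. (2021). The whole effect of time is to randomize the multiplicities of the eigenvalues. The proof is in Appendix C.

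### 4.4 Real features

Theorem 1 fails for real features. For $N=1$, the real and complex Green's functions are $G^{\mathbb R}=(1+2t\eta_1)^{-P/2}$ and $G^{\mathbb C}=(1+t\eta_1)^{-P}$. At $Pt\eta_1=1$ they differ by $(1+o(1))/(2eP)$. The factor $1/P$ in the next bound is therefore optimal.

**Theorem 3.** *Let $P\ge32$ and $t>0$, and put $\eta_k=0$ for $k>N$. With an absolute constant $C$,*

$$|G_i^{\mathbb R}(t)-G_i^{\mathbb C}(t)|\le\frac CP\Big(1+\min\Big\{t,\frac1{P\eta_{3P}}\Big\}\sum_{k>P/8}\eta_k\Big).$$

*If $\eta_k=k^{-1-\alpha}$ with $\alpha>0$ and $N=\infty$, then for all $i$ and $t$,*

$$|G_i^{\mathbb R}(t)-G_i^{\mathbb C}(t)|\le \frac{C_\alpha}P,\qquad\Big|\frac{B^{\mathbb R}(t)}{B^{\mathbb C}(t)}-1\Big|\le\frac{C_\alpha}P.$$

By (3), the last bound carries over to $\mathcal L$, uniformly in $t$, $\beta$ and $g$.

Two qualitative statements of KLH need no error term.

**Proposition 4.** *For real or complex Gaussian features and any spectrum:*

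*(a) at fixed $Pt$, the function $G_i(t)$ is nonincreasing in $P$ and at least $e^{-Pt\eta_i}$;*

*(b) adding an independent Gaussian feature does not decrease any $G_i(t)$.*

The proofs are in Appendices D and E.

## 5 Neural Scaling Laws

In this section $N=\infty$ and $\eta_k=k^{-b}$ with $b=1+\alpha>1$. The features are real or complex Gaussian. Put

$$a=\frac\alpha{1+\alpha},\qquad c=\int_0^\infty\frac{dw}{1+w^b}=\frac{\Gamma(a)\Gamma(1/b)}b,\qquad\kappa=c^bP^{-\alpha}.$$

The proofs are in Appendix F.

### 5.1 Learning curve

When $t$ is of order $P^\alpha$, the rescaled population size $|Z(1/t)|/P$ approaches a stable law. Let $S>0$ satisfy $\mathbb Ee^{-uS}=e^{-u^a}$, and define

$$\Phi(x)=1+\alpha\,\mathbb E\big[S^\alpha\,\mathbf 1\{S^\alpha\le1/x\}\big].$$

**Theorem 5.** *Along any sequence with $P\to\infty$ and $Pt\to\infty$, we have $B(t)\sim\kappa\,\Phi(\kappa t)$.*

For $\kappa t\to0$ this is the law $b^{-1}\Gamma(a)(Pt)^{-a}$ of KLH. For $\kappa t\to\infty$ it is the data-limited plateau $\kappa$. For $\alpha=1$ the whole crossover is explicit:

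$$\Phi(x)=1+\frac{e^{-x/4}}{\sqrt{\pi x}}-\frac12\,\mathrm{erfc}\Big(\frac{\sqrt x}2\Big),\qquad\kappa=\frac{\pi^2}{4P}.$$

### 5.2 Early stopping

For strong noise, KLH replace $Q$ by its mean and obtain the stopping time $a\beta/2$, which does not depend on $P$. We can now say how strong the noise must be.

**Theorem 6.** *Without weight decay, the teacher-averaged error (3) has a unique minimizer $t^*$. Let $P\to\infty$, $P\beta\to\infty$ and $\kappa\beta\to\theta\in[0,\infty]$. Then $2t^*/\beta\to r(\theta)$, where $r(0)=a$ and $r(\infty)=0$. For $0<\theta<\infty$, the number $r=r(\theta)$ is the unique positive solution of*

$$\Phi(\theta r)+\theta\,\Phi'(\theta r)=0,$$

*and it satisfies $r<a$.*

Hence, as $P,P\beta\to\infty$, we have $t^*\sim a\beta/2$ if and only if $\beta=o(P^\alpha)$. For example, $\alpha=1$ and $\theta=1$ give $r\approx0.30$ instead of $0.5$. Disorder slows every mode, yet it makes the best stopping time earlier.

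## 6 Discussion

For complex Gaussian features, the mean learning dynamics is an average of converged problems. Training time enters only as the duration of a branching process, and sample size only as the number of winners. The same structure holds in the mean-field equations of KLH, where it takes the place of the memory kernel.

The identity concerns averages over data sets and says nothing about fluctuations. For real features we have an error bound, but no exact counterpart. The test error of a fixed teacher involves $\mathbb E\,e^{-tQ}\Lambda e^{-tQ}$, which our formulas do not determine. Whether this quantity also has a branching representation remains open.

## Impact Statement

This work is theoretical, and we foresee no direct societal consequences.

# Appendix

## A The splitting identity

**Lemma.** *Let $M\succeq0$ be a fixed Hermitian $P\times P$ matrix. Let $u,z$ be independent circular Gaussian vectors with covariance $\eta I$, and put $M'=M+uu^*$. For $t>0$,*

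$$\mathbb E\big[\mathrm{tr}\,e^{-t(M'+zz^*)}-2\,\mathrm{tr}\,e^{-tM'}+\mathrm{tr}\,e^{-tM}\big]=\eta t^2\,\mathbb E\,u^*e^{-tM'}u. \tag{10}$$

*Proof.* Both sides are continuous in $t$. By uniqueness of Laplace transforms, it suffices to compare their integrals against $e^{-\lambda t}dt/t$ for all $\lambda>0$. Put

$$R_s=(M+\lambda+s\eta)^{-1},\qquad D(s)=\frac{\det(M+\lambda)}{\det(M+\lambda+s\eta)}.$$

Weighting the law of $u$ by $e^{-r\,u^*R_su}$ gives a Gaussian measure of mass $D(s+r)/D(s)$ and covariance $\eta(1+r\eta R_s)^{-1}$. Since $R_s(1+r\eta R_s)^{-1}=R_{s+r}$,

$$D(s)\,\mathbb E\big[u^*R_0R_su\;e^{-r\,u^*R_su}\big]=\eta\,D(s+r)\,\mathrm{tr}\,R_0R_{s+r}. \tag{11}$$

*Right side.* Its integral is $\eta\,\mathbb E\,u^*(M'+\lambda)^{-2}u$. By the Sherman–Morrison formula and (11) at $s=0$, this equals

$$\eta\,\mathbb E\frac{u^*R_0^2u}{(1+u^*R_0u)^2}=\eta^2\int_0^\infty re^{-r}D(r)\,\mathrm{tr}\,R_0R_r\,dr.$$

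*Left side.* For $A\succeq0$, Frullani's integral gives

$$\int_0^\infty\big[\mathrm{tr}\,e^{-tA}-\mathrm{tr}\,e^{-t(A+zz^*)}\big]\frac{e^{-\lambda t}}t\,dt=\log\big(1+z^*(A+\lambda)^{-1}z\big).$$

The integrand is nonnegative, so we may take expectations. The integral of the left side of (10) is the mean of this expression at $A=M$ minus its mean at $A=M'$. Now use $\log(1+q)=\int_0^\infty e^{-s}(1-e^{-sq})\,ds/s$, together with

$$\mathbb E_z\,e^{-s\,z^*R_0z}=D(s),\qquad\mathbb E_z\,e^{-s\,z^*(M'+\lambda)^{-1}z}=D(s)\,\frac{1+u^*R_0u}{1+u^*R_su}.$$

Since $R_0-R_s=s\eta R_0R_s$, the difference of the two means is

$$\eta\int_0^\infty e^{-s}D(s)\,\mathbb E\frac{u^*R_0R_su}{1+u^*R_su}\,ds=\eta^2\int_0^\infty\!\!\int_0^\infty e^{-(s+r)}D(s+r)\,\mathrm{tr}\,R_0R_{s+r}\,dr\,ds,$$

again by (11). The integrand depends only on $s+r$, so this equals the integral of the right side. ∎

## B Proof of Theorem 1

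**The trace.** For a population $n$, let $u_{kj}\in\mathbb C^P$, $j\le n_k$, be the columns of type $k$. Put

$$M_n=\sum_{k,j}u_{kj}u_{kj}^*,\qquad h(n,\tau)=\mathbb E\,\mathrm{tr}\,e^{-M_n/\tau}.$$

Write $\Delta_kh(n)=h(n+e_k)-2h(n)+h(n-e_k)$ and $t=1/\tau$. Apply (10) to each column, conditionally on the others:

$$\partial_\tau h=t^2\sum_{k,j}\mathbb E\,u_{kj}^*e^{-tM_n}u_{kj}=\sum_k\frac{n_k}{\eta_k}\,\Delta_kh.$$

This is the backward Kolmogorov equation of $Z$. The process does not explode and $0\le h\le P$. Hence $h(Z(s),\tau-s)$, $s<\tau$, is a bounded martingale. As $\tau\downarrow0$, $h(n,\tau)$ tends to $\mathbb E\dim\ker M_n=(P-|n|)_+$. Letting $s\uparrow\tau$ gives

$$h(n,\tau)=\mathbb E_n\big(P-|Z(\tau)|\big)_+, \tag{12}$$

where $\mathbb E_n$ refers to the process started at $n$.

**Part (b).** Take $n=(1,\dots,1)$. Since $Qe^{-tQ}=X^*e^{-tM_n}X$, equation (10) gives $-\eta_it^2G_i'(t)=\Delta_ih$. For $0\le x<1$ we have $\sum_{P\ge1}x^P(P-m)_+=x^{m+1}/(1-x)^2$. Also, (4) implies $(1-f_i)^2=(1-x)^2f_i'$. So by (12),

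$$\sum_{P\ge1}x^P\Delta_ih=\frac{x(1-f_i)^2}{(1-x)^2}\prod_{k\ne i}f_k=xf_i'\prod_{k\ne i}f_k=\mathbb E\big[Z_i\,x^{|Z|}\big].$$

Comparing coefficients proves (6).

**Part (a).** Integrating (6) from $0$ to $t$ gives

$$1-G_i(t)=\frac1{\eta_i}\,\mathbb E\int_{1/t}^\infty Z_i(\tau)\,\mathbf 1\{|Z(\tau)|=P\}\,d\tau. \tag{13}$$

This holds for every spectrum. Apply it to a population $n$, treating each founder as its own type. Sum over the founders of type $i$ and let $t\to\infty$:

$$\ell_i(n)=\frac1{\eta_i}\,\mathbb E_n\int_0^\infty Z_i(\tau)\,\mathbf 1\{|Z(\tau)|=P\}\,d\tau. \tag{14}$$

The Markov property at time $1/t$ now turns (13) into (5).

**Part (c).** By the same relabelling, we may take $n=(1,\dots,1)$. Multiply (14) by $x^P$, sum over $P$, and substitute $\sigma=(1-x)\tau$:

$$\sum_{P\ge1}x^P\ell_i=\frac x{\eta_i}\int_0^\infty f_i'\prod_{k\ne i}f_k\,d\tau=\frac x{1-x}\int_0^\infty\frac{\eta_i}{(\eta_i+\sigma)^2}\prod_{k\ne i}\frac{\sigma+\eta_kx}{\sigma+\eta_k}\,d\sigma.$$

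The last integral is $\mathbb E\,x^J$, where $J$ counts the scores above that of $i$. Therefore $\ell_i=\Pr(J<P)$. ∎

## C Proof of Theorem 2

Apply Theorem 1 to a model with $rP$ samples and $r$ features of variance $\eta_k/r$ for each $k$. Let $G_i^{(r)}$ be the Green's function of a feature of type $i$. We let $r\to\infty$ on both sides of (5).

**Left side.** We use the anisotropic Marchenko–Pastur law (Rubio and Mestre, 2011). Let $\hat\Sigma$ be the sample covariance of $n$ Gaussian vectors with covariance $\Sigma$, in dimension proportional to $n$. Let $\Sigma$ and a deterministic matrix $\Theta$ have bounded norms. Then for $\lambda>0$, almost surely,

$$n^{-1}\mathrm{tr}\,\Theta\big[(\hat\Sigma+\lambda)^{-1}-(m\Sigma+\lambda)^{-1}\big]\to0,$$

where $m$ is the positive solution of $1/m=1+n^{-1}\mathrm{tr}\,\Sigma(m\Sigma+\lambda)^{-1}$.

Here $n=rP$ and $\Sigma=P\Lambda\otimes I_r$, so $m=\hat K$. Take $\Theta$ to be the projection onto type $i$. The Stieltjes transforms of the mean spectral measures of type $i$ then converge to $\hat G_i^{\rm MF}$. So these measures converge weakly, and $G_i^{(r)}(t)\to G_i^{\rm MF}(t)$.

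**Right side.** Type $k$ has $r$ founders and branches at rate $r/\eta_k$. By (4),

$$\mathbb E\,e^{-uZ_k(1/t)/r}=\Big(1-\frac1{r/(t\eta_k)+1/(1-e^{-u/r})}\Big)^r\to\exp\Big(-\frac{u}{1+u/(t\eta_k)}\Big)=\mathbb E\,e^{-uY_k}.$$

Choose a coupling with $Z/r\to Y$ almost surely. Count the type-$k$ scores above $\sigma/(rP)$ and divide by $r$. By the Glivenko–Cantelli theorem, this tends to $Y_kP\eta_k/(\sigma+P\eta_k)$, uniformly in $\sigma\ge0$.

There are $rP$ places. So the number of winners of type $i$, divided by $r$, tends to $Y_iP\eta_i/(\kappa_Y+P\eta_i)$. This ratio is at most $P$ and has mean $1-G_i^{(r)}(t)$. Bounded convergence and $\mathbb EY_i=1$ give (9). ∎

## D Proof of Theorem 3

By adding zero columns or passing to the limit, we may assume $3P\le N<\infty$. Let $\Xi_1,\Xi_2$ be independent real standard Gaussian matrices, and put

$$\Xi=\sqrt{1-s}\;\Xi_1+\mathrm i\sqrt s\;\Xi_2,\qquad X=\Xi\Lambda^{1/2},\qquad0\le s\le\tfrac12.$$

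The endpoints are the real and the complex model.

**The derivative in $s$.** For $A\succeq0$, the function $F=\mathrm{tr}\,Ae^{-tQ}$ has polynomially bounded derivatives. Let $\partial_{\mu k}$ be the Wirtinger derivative in $X_{\mu k}$. Gaussian integration by parts gives

$$\frac d{ds}\mathbb EF=-2\,\mathrm{Re}\sum_{\mu,k}\eta_k\,\mathbb E\,\partial_{\mu k}^2F.$$

Write $e^{-tQ}=\frac1{2\pi\mathrm i}\int e^{tz}R\,dz$ with $R=(Q+z)^{-1}$. The contour consists of the rays $\arg z=\pm2\pi/3$, $|z|\ge1/t$, joined by the arc $|z|=1/t$ through the positive axis. On it, $|q+z|\ge(q+|z|)/2$ for $q\ge0$, and $\int|e^{tz}||dz|\le C/t$.

Put $V=RX^*$, and let $E_{\mu k}$ be the matrix units. Since $\partial_{\mu k}Q=X^*E_{\mu k}$ and $\partial_{\mu k}^2Q=0$,

$$\sum_{\mu,k}\eta_k\,\partial_{\mu k}^2R=2\sum_{\mu,k}\eta_k\,VE_{\mu k}VE_{\mu k}R=2\,VV^\top\Lambda R.$$

Let $q_{\min}$ be the smallest eigenvalue of $XX^*$, and define

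$$\gamma=\max\{1/t,\ \min(P\eta_{3P},q_{\min})\},\qquad W=(Q+\gamma)^{-1/2},\qquad\varepsilon=\|\Lambda^{1/2}W\|^2.$$

Every nonzero eigenvalue $q$ of $Q$ satisfies $\gamma\le\max(q,|z|)$, hence $q+\gamma\le4|q+z|$. So $V=WU_1$ with $\|U_1\|\le4$. Every $q\ge0$ satisfies $q+\gamma\le2t\gamma|q+z|$. So $R=WU_2W$ with $\|U_2\|\le2t\gamma$. Thus

$$VV^\top\Lambda R=W\,U_1U_1^\top(\Lambda^{1/2}W)^\top(\Lambda^{1/2}W)\,U_2\,W,$$

and $|\mathrm{tr}\,AVV^\top\Lambda R|\le32\,t\gamma\varepsilon\,\mathrm{tr}\,AW^2$. Integrating over the contour gives

$$\Big|\frac d{ds}\mathbb EF\Big|\le C\,\mathbb E\big[\varepsilon\,\gamma\,\mathrm{tr}\,AW^2\big]. \tag{15}$$

**The size of $\varepsilon$.** Let $m=\lfloor P/4\rfloor$. Split $X=(X_1,X_2)$ and a vector $y=(y_1,y_2)$ after $m$ coordinates. Let $\sigma$ be the least singular value of the first $m$ columns of $\Xi$. Then $y^*\Lambda y\le\sigma^{-2}\|X_1y_1\|^2+\eta_{m+1}\|y\|^2$ and $\|X_1y_1\|\le\|Xy\|+\|X_2\|\|y\|$. By Cauchy–Schwarz,

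$$\varepsilon=\sup_y\frac{y^*\Lambda y}{\|Xy\|^2+\gamma\|y\|^2}\le\frac1{\sigma^2}\Big(1+\frac{\|X_2\|^2}\gamma\Big)+\frac{\eta_{m+1}}\gamma.$$

Put $\mathcal T=\sum_{k>P/8}\eta_k$ and $\gamma_+=\max(1/t,P\eta_{3P})$. Note that $P\eta_{m+1}\le8\mathcal T$.

We use two facts about a real standard Gaussian matrix $H$ (Halko et al., 2011, Propositions 10.1 and 10.4).

1. For fixed matrices $D_1,D_2$, we have $\mathbb E\|D_1HD_2\|\le\|D_1\|\|D_2\|_F+\|D_1\|_F\|D_2\|$.
2. If $H$ is $k\times(k+p)$ with $p\ge4$, then $\Pr\big(\|H^\dagger\|\ge eu\sqrt{k+p}/(p+1)\big)\le u^{-(p+1)}$ for $u\ge1$.

The first fact and Gaussian concentration give $\big\|\,\|X_2\|^2\big\|_{L^6}\le C\mathcal T$.

To use the second, take an $n\times k$ block of $\Xi$ or $\Xi^\top$. Project its columns onto the orthogonal complement of the column space of its imaginary part. This does not increase the least singular value, and it leaves $\sqrt{1-s}$ times a real $(n-k)\times k$ Gaussian matrix. Take $(n,k)=(P,m)$ and $(3P,P)$; in both cases $p=n-2k\ge P/2\ge16$.

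The first choice gives $\|\sigma^{-2}\|_{L^6}\le C/P$. The second gives $\|P\eta_{3P}/q_{\min}\|_{L^6}\le C$ if $\eta_{3P}>0$. If $\eta_{3P}=0$, then $\gamma=\gamma_+$. In either case $\|\gamma^{-1}\|_{L^6}\le C/\gamma_+$. By Hölder's inequality,

$$\|\varepsilon\|_{L^2}\le\frac CP\Big(1+\frac{\mathcal T}{\gamma_+}\Big). \tag{16}$$

**Conclusion.** For $A=e_ie_i^\top$ we have $\gamma\,\mathrm{tr}\,AW^2\le1$. So (15) and (16) prove the general bound. For the power law, $\mathcal T/\gamma_+\le C_\alpha$, which gives the uniform bound on $G_i$.

For $A=\Lambda$, put $\delta=\gamma_+/P=\max(1/(Pt),\eta_{3P})$. Then

$$\gamma\,\mathrm{tr}\,\Lambda W^2\le\sum_k\min(\eta_k,\gamma\varepsilon)\le(1+P\varepsilon)\sum_k\min(\eta_k,\delta).$$

For the infinite power law, the last sum is at most $C_\alpha\sum_{\eta_k\le\delta}\eta_k$. So (15) and (16) give

$$|B^{\mathbb R}(t)-B^{\mathbb C}(t)|\le \frac{C_\alpha}P\sum_{\eta_k\le\delta}\eta_k.$$

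This sum is at most $e\,B^{\mathbb C}(t)$. If $\delta=1/(Pt)$, that follows from $G_k\ge e^{-Pt\eta_k}$, which is Jensen's inequality. If $\delta=\eta_{3P}$, it follows from $B(t)\ge B(\infty)\ge\sum_{k>P}\eta_k$, which holds because $Q$ has rank at most $P$. ∎

## E Proof of Proposition 4

For a random matrix $A\succeq0$, two applications of Jensen's inequality give $\mathbb E[e^{-tA}]_{jj}\ge e^{-t\mathbb EA_{jj}}$. With $A=Q$ this is the lower bound in (a). If the law of $A$ is invariant under conjugation by diagonal sign matrices, then $\mathbb Ee^{-tA}$ is diagonal, and so

$$\mathbb E\,e^{-tA}\succeq\mathrm{diag}\big(e^{-t\mathbb EA_{jj}}\big). \tag{17}$$

We apply this conditionally on $X$, in an eigenbasis of $X^*X$ with eigenvalues $q_j$. Vectors in sample space are expanded in the left singular vectors of $X$.

(a) Let $X$ have $P+1$ rows, and let $\omega$ be an independent uniform unit vector over the same field. Then $A=X^*(1-\omega\omega^*)X$ has the law of $Q$ for $P$ samples. Its entries are $\sqrt{q_jq_l}\,(\delta_{jl}-\omega_j\bar\omega_l)$. Given $X$, its law is sign invariant and $\mathbb EA_{jj}=q_jP/(P+1)$. By (17),

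$$\mathbb E\big[e^{-sA/P}\mid X\big]\succeq e^{-sX^*X/(P+1)}.$$

Averaging over $X$ proves (a).

(b) Append an independent Gaussian column $z$. The enlarged matrix has diagonal entries $q_j$ and $\|z\|^2$. Its only other entries are $\sqrt{q_j}\,z_j$ and their conjugates, so its conditional law is sign invariant. By (17), the original block of its conditional mean exponential dominates $e^{-tQ}$. Averaging over $X$ proves (b). ∎

## F Derivation of the scaling laws

Equation (7) and Theorem 1(c) with $n=(1,1,\dots)$ extend to $N=\infty$ by taking limits. Indeed, $\sum_k\eta_k<\infty$ implies that almost surely only finitely many families survive to a given positive time, and only finitely many scores exceed a given positive level.

Let $p$ be the density of $S$. A substitution gives

$$\Phi(x)=1+\int_0^{1/x}y^{1/\alpha}p(y^{1/\alpha})\,dy. \tag{18}$$

The tail $\Pr(S>z)\sim z^{-a}/\Gamma(1-a)$ gives $\Phi(x)\sim x^{-a}/\Gamma(1/b)$ as $x\to0$.

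### F.1 Proof of Theorem 5

By Theorem 3 we may take complex features. Passing to subsequences, assume $\kappa t\to x\in[0,\infty]$.

**The plateau.** By Theorem 1(c), $B(\infty)=\sum_k\eta_k\Pr(k\text{ is not a winner})$. The number of scores above $\sigma$ is a sum of independent Bernoulli variables, with mean

$$\nu(\sigma)=\sum_k\frac1{1+\sigma k^b}=c\,\sigma^{-1/b}+O(1).$$

In particular $\nu(\kappa/P)=P+O(1)$. Fix $0<\delta<1$ and put $\sigma_\pm=(1\pm\delta)\kappa/P$. By Chernoff's bound, all scores above $\sigma_+$ win and all scores below $\sigma_-$ lose, except with probability exponentially small in $P$. Moreover $\sum_k\eta_k\Pr(\text{score}_k\le\sigma)=\sigma\nu(\sigma)$. Letting $P\to\infty$ and then $\delta\to0$ gives $B(\infty)\sim\kappa$.

**The case $x>0$.** Let $\tau=\kappa y$, with $y>0$ in a bounded interval. For $0<|\omega|\le\pi P$ put $\xi=1/(1-e^{\mathrm i\omega/P})$. Then $\mathrm{Re}\,\xi=1/2$ and $P/|\omega|\le|\xi|\le\pi P/(2|\omega|)$. By (4),

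$$\varphi(\omega):=\mathbb E\,e^{\mathrm i\omega|Z(\tau)|/P}=\prod_k\Big(1-\frac1{\tau k^b+\xi}\Big).$$

Fix $\omega$ and $y$. We have $\tau k^b=Py(ck/P)^b$ and $\xi/P\to\mathrm i/\omega$. The subtracted terms are uniformly $O(1/P)$ and have bounded absolute sum. Their sum is a Riemann sum, so

$$\varphi(\omega)\to\exp\Big(-\frac1c\int_0^\infty\frac{dw}{yw^b+\mathrm i/\omega}\Big)=\exp\big(-y^{-1/b}(-\mathrm i\omega)^a\big).$$

This is the characteristic function of $y^{-1/\alpha}S$.

To dominate $\varphi$, note that $|1-1/(s+\xi)|^2=1-2s/|s+\xi|^2$ for $s>0$. For large $P$ we have $k_0:=(|\xi|/\tau)^{1/b}\ge1$. There are at least $k_0/2$ indices in $[k_0,2k_0]$, and each gives a factor of modulus at most $e^{-c_1/|\xi|}$. All other factors have modulus at most $1$. Hence

$$|\varphi(\omega)|\le\exp\big(-c_2\,y^{-1/b}|\omega|^a\big),$$

where $c_1,c_2>0$ depend only on $\alpha$. Fourier inversion gives

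$$P\Pr\big(|Z(\kappa y)|=P\big)=\frac1{2\pi}\int_{-\pi P}^{\pi P}e^{-\mathrm i\omega}\varphi(\omega)\,d\omega\to y^{1/\alpha}p(y^{1/\alpha}),$$

boundedly for bounded $y$. By (7) and (18), $B(t)/\kappa\to\Phi(x)$.

**The case $x=0$.** We must show that $(Pt)^aB(t)\to\Gamma(a)/b$. The lower bound follows from $B(t)\ge\sum_k\eta_ke^{-Pt\eta_k}$, which is a Riemann sum.

For the upper bound, fix $x'>0$ and put $P'=\lceil c(Pt/x')^{1/b}\rceil$ and $t'=Pt/P'$. Then $P'\to\infty$, $P'/P\to0$ and $c^bP'^{-\alpha}t'\to x'$. By Proposition 4(a), $B(t)$ is at most its value for $P'$ samples at time $t'$. The previous case then gives

$$\limsup\,(Pt)^aB(t)\le c\,x'^{\,a}\,\Phi(x').$$

As $x'\to0$, the right side tends to $c/\Gamma(1/b)=\Gamma(a)/b$. ∎

### F.2 Proof of Theorem 6

**Uniqueness.** By (3), $\mathcal L'(t)=B'(2t)+B(2t)/\beta$. The function $B$ is a nonconstant mixture of exponentials with $B(\infty)>0$. So $-B'/B$ decreases strictly to $0$, and $\mathcal L$ has a unique minimizer. When $P\beta$ is large, $-B'(0)/B(0)=P\,\mathrm{tr}\Lambda^2/\mathrm{tr}\Lambda$ exceeds $1/\beta$. Then $2t^*$ is the point where $-B'/B=1/\beta$.

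The function $\Phi$ is completely monotone, being a pointwise limit of such functions. Also $\Phi(0+)=\infty$ and $\Phi(\infty)=1$. Hence $-\Phi'/\Phi$ decreases strictly from $\infty$ to $0$.

**The limit.** By Theorem 5, the convex functions $u\mapsto B(\beta u)/B(\beta)$ converge on $(0,\infty)$. For $\theta=0$, $0<\theta<\infty$ and $\theta=\infty$, the limits are $u^{-a}$, $\Phi(\theta u)/\Phi(\theta)$ and $1$. By convexity the derivatives converge too. So $-\beta B'(\beta u)/B(\beta u)$ tends to

$$\frac au,\qquad-\frac{\theta\,\Phi'(\theta u)}{\Phi(\theta u)},\qquad 0,$$

respectively. This decreasing function of $u$ crosses $1$ at $u=2t^*/\beta$. Hence $2t^*/\beta\to r(\theta)$.

**The inequality $r<a$.** Put $\rho(x)=-x\Phi'(x)$. At $x=\theta r$ we have $r=\rho(x)/\Phi(x)$, so it suffices to prove $\rho<a\Phi$. By (18),

$$\rho(x)=x^{-1/a}p(x^{1-1/a}).$$

This is the value at $y=0$ of the density $p_x(y)$ of $x-x^{1/a}S$. These densities belong to a Lévy process without positive jumps whose Laplace exponent is $u-u^a$. Let $\chi(\lambda)$ be the largest root of $\chi-\chi^a=\lambda$.

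The first passage times of this process over levels $y>0$ form a killed subordinator with exponent $\chi$. By Kendall's identity, they have densities $y\,p_x(y)/x$ (Bertoin, 1996, Chapter VII; Burridge et al., 2014, use it in the same way). The killing rate is $\chi(0)=1$ and the drift is $\lim_{\lambda\to\infty}\chi/\lambda=1$. Letting $y\to0$ shows that the Lévy density is $\rho(x)/x$. With hats for Laplace transforms, the Lévy–Khintchine formula gives

$$\chi=1+\lambda+\int_0^\infty(1-e^{-\lambda x})\frac{\rho(x)}x\,dx=\lambda(1+\hat\Phi),\qquad\chi'=1+\hat\rho.$$

The equation for $\chi$ gives $\chi^{a-1}=\hat\Phi/(1+\hat\Phi)$ and $\chi'=1/(1-a\chi^{a-1})$. Combining these,

$$\hat\rho=\frac{a\hat\Phi}{1+(1-a)\hat\Phi}.$$

Inverting the transforms yields $a\Phi-\rho=(1-a)\,\Phi*\rho>0$. ∎
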